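# Survivable Networks with Few Steiner Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following network design problem. Given a node set $V$ with nonnegative costs on its pairs, a set $T\subseteq V$ of $k$ terminals, and a requirement $R(X)$ for every $X\subseteq T$, find a cheapest multigraph in which every cut separating $X$ from $T-X$ has at least $R(X)$ edges. Any number of parallel edges may be used.

Suppose that $R$ is symmetric and **crossing supermodular**. This covers $\lambda$-edge-connected Steiner networks and the uncapacitated terminal backup problem. We prove that some optimal solution consists of shortest paths between $O(k)$ pairs of terminals, taken with arbitrary multiplicities, and of Steiner trees having $O(k)$ branching points in total. The constants do not depend on the requirements, and the linear order is best possible. For symmetric **skew-supermodular** $R$, which covers arbitrary pairwise edge-connectivity requirements, we prove the same statement with $O(k\log k)$ in place of $O(k)$.

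Consequently, the two cases can be solved exactly in time $2^{O(k\log k)}$ and $2^{O(k\log^2k)}$, respectively, times a polynomial in the input size, with the requirements given in binary.

## 1 Introduction

In an **uncapacitated survivable network design problem** one buys edges, in any number of parallel copies, so as to meet edge-connectivity requirements among $k$ terminals. The other nodes may serve as Steiner points. The simplest example is the Steiner Tree Problem. Its optimal solutions branch at no more than $k-2$ Steiner points, and Dreyfus and Wagner [9] solved it in time $3^k$ times a polynomial.

For larger requirements, the available bounds and exact algorithms deteriorate as the requirements grow. Shortest $\lambda$-edge-connected Steiner networks in metric spaces were studied by Hsu, Hu and Lin [12] and by Jordán [14], who bounded the number of Steiner points by $O(\lambda k)$. Agrawal, Misra, Panolan and Saurabh [1] found optimal $\lambda$-edge-connected spanning subgraphs in time $2^{O(\lambda |V|)}$. For arbitrary pairwise requirements, Jain [13] gave a 2-approximation, and Feldmann, Mukherjee and van Leeuwen [11] gave an exact algorithm running in time $2^{O(\ell\log\ell)}$ times a polynomial, where $\ell$ is the number of edges of the solution. These algorithms also handle restricted edge supplies, which we do not.

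One problem is known to behave better. Bernáth, Kobayashi and Matsuoka [6], extending work of Anshelevich and Karagiozova [3], considered the **terminal backup** requirement that each terminal $t$ has $r(t)$ edge-disjoint paths to the other terminals. They showed that an optimal solution splits into paths and three-leaf trees [6, Lemma 24], and that the trees can be chosen to have no common leaves [6, Lemma 28]. So $k/3$ branching points suffice, however large $r$ is. Their exchange argument relies on the fact that only single terminals have requirements. We show that a linear bound holds much more generally. (The terms used for set functions are defined in Section 2.)

**Problem 1.** *We are given a node set $V$, costs $c(uv)\ge0$ for all pairs $u,v\in V$, a set $T\subseteq V$ of $k\ge2$ terminals, and a symmetric skew-supermodular function $R:2^T\to\mathbb Z\cup\{-\infty\}$ with $R(\emptyset)\le 0$. Find a minimum cost multigraph $G$ on $V$ such that $d_G(Z)\ge R(Z\cap T)$ for every $Z\subseteq V$.*

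We speak of the **crossing case** if $R$ is crossing supermodular. The main examples are the following.

1. If $R(X)=\lambda$ for $\emptyset\ne X\ne T$, we obtain the $\lambda$-edge-connected Steiner network problem. It belongs to the crossing case.
2. If $k\geq 3$, $R(\{t\})=R(T-t)=r(t)\geq 0$, and $R=0$ elsewhere, we obtain Problem 21 of [6]. It belongs to the crossing case, and so does its combination with the first example.
3. If $R(X)=\max\{r(u,v):u\in X,\ v\in T-X\}$, we obtain the Generalized Steiner Network Problem with parallel edges. This function is skew-supermodular [13], but need not be crossing supermodular.

A given hypergraph on $T$ can be included at no cost by subtracting its cut function from $R$.

To state the results, let $\operatorname{dist}$ denote shortest path distance with respect to $c$. A **terminal tree** is an abstract tree whose leaves are at least two distinct terminals and whose inner nodes, called **hubs**, have degree 3. Each hub has a **location** in $V$, and each terminal is its own location. The cost of a tree edge is the distance between the locations of its ends. A terminal tree with two leaves is a **link**.

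A **tree system** is a finite multiset of terminal trees such that, for every $X\subseteq T$, at least $R(X)$ of the trees have leaves in both $X$ and $T-X$. Replacing every tree edge by a shortest path turns a tree system into a feasible solution of Problem 1 of the same cost.

**Theorem 2.** *Every instance of Problem 1 has an optimal solution given by a tree system with the following property.*

1. *In the crossing case, there are $O(k)$ hubs in total, and the links join $O(k)$ distinct pairs of terminals.*
2. *In general, both numbers are $O(k\log k)$.*

*The implied constants are absolute.*

A Steiner tree may already need $k-2$ hubs, so the first bound has the right order. It shows that, in any metric space, a $\lambda$-edge-connected Steiner network can be replaced by one that is no longer and has $O(k)$ Steiner points, independently of $\lambda$.

**Theorem 3.** *Let the costs be rational and let $R$ be given by an evaluation oracle. Problem 1 can be solved deterministically in time $2^{O(k\log k)}L^{O(1)}$ in the crossing case, and in time $2^{O(k\log^2k)}L^{O(1)}$ in general. Here $L$ bounds the binary encoding length of $c$ and of each value of $R$.*

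Theorem 2 is an integer Carathéodory theorem. The general theorems of this kind [2, 7, 10] bound the support of an optimal integer solution in terms of the number of constraints, which is exponential here. Uncrossing shows that *fractional* extreme points are sparse [13], but it controls only tight cuts, whereas an integer change of a solution can also violate cuts that have slack. Our main tool, Theorem 10, finds many integer changes that respect all cuts at once.

Section 2 collects notation and two known results. In Section 3 we reduce Problem 1 to tree systems. Section 4 contains the perturbation theorem, and in Section 5 we derive Theorems 2 and 3. Section 6 lists what is left open.

## 2 Preliminaries

### 2.1 Hypergraphs and set functions

Graphs and hypergraphs may have parallel edges, and graphs have no loops. A hyperedge **enters** a set $X$ if it meets both $X$ and its complement. The number of hyperedges of $H$ entering $X$ is $d_H(X)$. We say that $H$ **covers** a set function $p$ if $d_H\ge p$. For an edge set $E$, let $\delta(X)$ be the set of its edges entering $X$, and $E[X]$ the set of its edges with both ends in $X$. For a vector $z$ we write $z(F)=\sum_{e\in F}z_e$.

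Two sets $X,Y$ **overlap** if $X\cap Y$, $X-Y$ and $Y-X$ are nonempty. They **cross** if, in addition, $X\cup Y$ is not the ground set. A family with no overlapping pair is **laminar**. On a $k$-element ground set it has at most $2k$ members.

A set function $p$ with values in $\mathbb Z\cup\{-\infty\}$ is **symmetric** if it takes the same value on complementary sets. It is **skew-supermodular** if every pair $X,Y$ satisfies at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y), \tag{$\cap\cup$}$$
$$p(X)+p(Y)\le p(X-Y)+p(Y-X). \tag{$-$}$$

It is **crossing supermodular** if $(\cap\cup)$ holds for all crossing pairs. A symmetric crossing supermodular function is skew-supermodular, because a non-crossing pair satisfies one of the two inequalities with equality.

For every hypergraph $H$, the function $-d_H$ is symmetric and satisfies both inequalities for all pairs. Subtracting $d_H$ therefore preserves each of these properties.

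### 2.2 Uncrossing

**Lemma 4** (see [13]). *Let $\mathcal F$ be a finite family of sets, with a vector $a_X$ for each $X\in\mathcal F$. Suppose that for all overlapping $X,Y\in\mathcal F$, one of the pairs $(X',Y')=(X\cap Y,X\cup Y)$ and $(X',Y')=(X-Y,Y-X)$ lies in $\mathcal F$ and satisfies $a_X+a_Y=a_{X'}+a_{Y'}$. Then the vectors of any maximal laminar subfamily span all the vectors $a_X$.*

**Theorem 5** (Edmonds, see [17, Theorem 41.11]). *The incidence matrix of the union of two laminar families is totally unimodular.*

## 3 Tree systems

### 3.1 Decomposition of a solution into trees

A **network** is a graph $G$ on a node set $W\supseteq T$, in which each node has a location in $V$ and each terminal is its own location. Its edges have costs as in a terminal tree. It is **feasible** if $d_G(Z)\ge R(Z\cap T)$ for all $Z\subseteq W$.

The next lemma is the counterpart of [6, Lemma 24]. For pairwise requirements such a decomposition was derived in [11] from the reduction lemma of Chekuri and Korula [8]. We give a short proof for general $R$, using the trimming and merging operations of Bérczi, Chandrasekaran, Király and Kulkarni [5].

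**Lemma 6.** *For every feasible network $G$ there is a tree system of no greater cost. If all non-terminal nodes of $G$ have degree at most 3, then the system can be chosen to have no more hubs than $G$ has non-terminal nodes of degree 3.*

*Proof.* We maintain a set $W'$ with $T\subseteq W'\subseteq W$ and a hypergraph on $W'$, with cut function $d$, that covers $p(Z)=R(Z\cap T)$. Each hyperedge $e$ is contained in a connected subgraph $G_e$ of $G$ and includes all terminals of $G_e$. The subgraphs $G_e$ are edge-disjoint. Initially the hypergraph is $G$ itself. A set is **tight** if $d$ and $p$ agree on it.

Let $v\in W'-T$. If no hyperedge contains $v$, we remove $v$ from $W'$. Otherwise let $e$ contain $v$. If replacing $e$ by $e-v$ keeps $p$ covered, we do so.

If it does not, then by symmetry there is a tight set $X\subseteq W'-v$ with $\emptyset\ne e-v\subseteq X$. Choose $X$ maximal. We have
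$$d(X+v)\ge p(X+v)=p(X)=d(X),$$
and $e$ enters $X$ but not $X+v$. Hence some hyperedge $f$ enters $X+v$ but not $X$. Thus $v\in f$ and $f\cap X=\emptyset$.

We replace $e$ and $f$ by $e\cup f$, with the subgraph $G_e\cup G_f$. Suppose that $p$ is no longer covered. Then some set $Y\subseteq W'-v$, tight before the replacement, meets both $e$ and $f$. In particular $Y\not\subseteq X$.

- If $p$ satisfies $(\cap\cup)$ for $X,Y$, then $X\cup Y$ is tight, contrary to the choice of $X$.
- Otherwise $p$ satisfies $(-)$. The hyperedge $e$ enters $X$ and $Y$ but not $Y-X$, so
$$p(X)+p(Y)=d(X)+d(Y)>d(X-Y)+d(Y-X)\ge p(X-Y)+p(Y-X),$$
which is again a contradiction.

Each step decreases the number of hyperedges containing $v$, so we eventually reach $W'=T$.

Now, for each hyperedge $e$ with $|e|\ge2$, take a minimal subtree of $G_e$ containing $e$, and cut it apart at each terminal that is not a leaf. Every set entered by $e$ is entered by the leaf set of one of the pieces. In each piece, suppress the nodes of degree 2, and replace each node of degree $j>3$ by a tree of $j-2$ hubs at the same location. This gives a tree system of no greater cost. The last assertion follows because the pieces are edge-disjoint. $\square$

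A feasible solution of Problem 1, viewed as a network on $V$, is feasible and costs no more as a network. Hence the optimum of Problem 1 equals the minimum cost of a tree system.

### 3.2 Tours of a tree

We will compare a terminal tree with graphs on its leaves. A **tour** of a terminal tree is a multiset of leaf-to-leaf paths, called **strands**, such that each edge lies in exactly two strands, and any two edges at a hub lie together in exactly one strand. The **end graph** of a tour has one edge for each strand, joining the two ends of that strand.

**Claim 7.** *The end graph of a tour is a cycle through all the leaves.*

*Proof.* The end graph is 2-regular. The strands of one of its components form a closed walk in the tree, so they use each tree edge either twice or not at all. If they use an edge at a hub twice, then they also use the other two edges at that hub. So they use every edge twice, and there is no other component. $\square$

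**Lemma 8.** *A terminal tree with $h$ hubs has a tour and a set $S$ of at least $h/20$ hubs, each adjacent to a leaf, such that no strand contains two members of $S$.*

*Proof.* Assume $h\ge1$, and root the tree at a leaf. Call a hub **low** if one of its two children is a leaf. There are $h+1$ non-root leaves, so at least $h/2$ hubs are low.

We construct the tour from the bottom up. Each non-root node sends two unfinished strands to its parent. The first contains at most one low hub, and the second at most two. A leaf starts two new strands. At a hub $u$, we join the second strands of the two children into a finished strand, and send their first strands upwards. If $u$ is low, the strand coming from a leaf child becomes the first strand of $u$. Otherwise the order is arbitrary. The two strands reaching the root end there.

This maintains the stated bounds and produces a tour in which each strand contains at most four low hubs. A hub lies on three strands, so each low hub shares a strand with at most nine other low hubs. A greedy choice gives $S$. $\square$

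## 4 Integer perturbations of a cover

### 4.1 Polytopes with few independent tight constraints

We first show that a polytope cut out of a cube, with few independent constraints tight at any point, comes close to most vertices of the cube. Projecting a random point onto such a polytope is an idea from discrepancy theory (Rothvoss [16]). The estimate uses integration by parts in the manner of Stein [18].

**Lemma 9.** *Let $Q=\{z\in[-1,1]^N: a_i\cdot z\le b_i\ (i\in I)\}$, where $I$ is finite and $0\in Q$. Let $r\ge1$, and suppose that at every point of $Q\cap(-1,1)^N$ the vectors $a_i$ of the tight inequalities span a space of dimension at most $r$. Then a uniformly random $\sigma\in\{-1,1\}^N$ satisfies*
$$\mathbb E\,\min_{z\in Q}\|\sigma-z\|_1\le 2(r/N)^{1/3}N .$$

*Proof.* Let $h$ be a continuous function on $[-1,1]$ with $h'=\operatorname{artanh}$ in the interior. Then $h''\ge1$. For $\theta\in\mathbb R^N$, let $\pi=\pi(\theta)$ be the unique maximizer of
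$$\theta\cdot z-\sum_j h(z_j)\qquad(z\in Q).$$
By strong concavity, $\pi$ is Lipschitz in $\theta$. It is the gradient of the maximum value, which is a convex function of $\theta$. Moreover $\pi\in(-1,1)^N$, since at a boundary point of the cube, moving towards $0\in Q$ improves the objective at an infinite rate.

Put $\mu_j=\theta_j-\operatorname{artanh}\pi_j$. The map $\theta\mapsto\mu$ is locally Lipschitz. By the optimality conditions, $\mu$ is a nonnegative combination of the vectors $a_i$ tight at $\pi$. Since $0\in Q$, they also give
$$\mu\cdot\pi\ge0. \tag{1}$$

The values of $\mu$ lie in finitely many subspaces of dimension at most $r$. The derivative of a locally Lipschitz map vanishes almost everywhere on its zero set. Applying this to the component of $\mu$ orthogonal to each subspace, we see that the Jacobian $\mu'$ has rank at most $r$ almost everywhere.

Let $D$ be the diagonal matrix with entries $1/(1-\pi_j^2)$. Almost everywhere $\mu'=\mathrm{Id}-D\pi'$, where $\pi'$ is symmetric and positive semidefinite. The matrix
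$$B=D^{-1/2}\mu'D^{1/2}=\mathrm{Id}-D^{1/2}\pi'D^{1/2}$$
is symmetric, has rank at most $r$, has all eigenvalues at most 1, and has the same diagonal as $\mu'$. If $P$ is the orthogonal projection onto its range, then $P-B$ is positive semidefinite. Thus, for any weights $0\le\omega_j\le M$,
$$\sum_j\omega_j\frac{\partial\mu_j}{\partial\theta_j}\le\sum_j\omega_jP_{jj}\le Mr. \tag{2}$$

Set $M=(N/r)^{1/3}$. Choose $\theta$ uniformly from $[-M,M]^N$, and put $y_j=\tanh\theta_j$. The function $\omega(t)=\ln\cosh M-\ln\cosh t$ takes values in $[0,M]$ on $[-M,M]$, vanishes at both ends, and has derivative $-\tanh t$. Integration by parts in each coordinate, together with (2), gives
$$\mathbb E\,(\mu\cdot y)=\mathbb E\sum_j\omega(\theta_j)\frac{\partial\mu_j}{\partial\theta_j}\le Mr .$$

Since $\mu_j=\operatorname{artanh}y_j-\operatorname{artanh}\pi_j$, we have $\mu_j(y_j-\pi_j)\ge(y_j-\pi_j)^2$. With (1) this yields $\mathbb E\|y-\pi\|_2^2\le Mr$, and hence $\mathbb E\|y-\pi\|_1\le\sqrt{NMr}$.

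Finally, the sign vector $\sigma$ of $\theta$ is uniformly distributed, and
$$\mathbb E\|\sigma-y\|_1=\frac NM\int_0^M(1-\tanh t)\,dt\le\frac NM .$$
Both $\sqrt{NMr}$ and $N/M$ equal $(r/N)^{1/3}N$, and $\pi\in Q$. $\square$

### 4.2 The perturbation theorem and its consequences

Let $p$ be a symmetric skew-supermodular function on $T$, and let $H$ be a graph on $T$ covering $p$. Parallel edges are treated as distinct. For a vector $w$ with entries in $\{0,\pm1\}$ on some of the edges, $H+w$ is the graph obtained by doubling the edges with $w_e=1$ and deleting those with $w_e=-1$. We call $w$ **admissible** if both $H+w$ and $H-w$ cover $p$.

From now on, put $\varphi(k)=k$ if the function under consideration is crossing supermodular, and $\varphi(k)=k\log_2k$ otherwise.

**Theorem 10.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $E$ is a set of $N\ge C\varphi(k)$ edges of $H$, then there is a set $\Sigma\subseteq\{-1,1\}^E$ of size at least $2^{(1-\varepsilon)N}$ such that $(\sigma-\sigma')/2$ is admissible for all $\sigma,\sigma'\in\Sigma$.*

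The proof ends with a pigeonhole argument, as in Beck's partial colouring method [4]. To avoid the logarithm in the crossing case, we first allow the degrees to change, which leaves a half-integral polytope. The pigeonhole argument then restores the degrees.

*Proof.* By subtracting the cut function of the other edges from $p$, we may assume that $E$ is the whole edge set of $H$. Let $s(X)=d_H(X)-p(X)\in\mathbb Z_+\cup\{\infty\}$. A vector $w\in\{0,\pm1\}^E$ is admissible if and only if
$$|w(\delta(X))|\le s(X)\quad\text{for all }X\subseteq T. \tag{3}$$

In the crossing case, fix $t_0\in T$ and define
$$Q=\{z\in[-1,1]^E:\ 2|z(E[X])|\le s(X)\text{ for }\emptyset\ne X\subseteq T-t_0\}.$$
In the general case, define
$$Q=\{z\in[-1,1]^E:\ |z(\delta(X))|\le s(X)\text{ for }X\subseteq T\}.$$
In both cases $0\in Q=-Q$. For $z\in Q$, let $A(z)=\{e:|z_e|<1\}$.

**Step 1: the tight constraints.** Fix $z\in Q$. Let $a_X$ be the incidence vector, restricted to $A(z)$, of $E[X]$ in the crossing case and of $\delta(X)$ in the general case. Let $y$ be one of the two vectors $\mathbf 1\pm z$. It is nonnegative, and positive on $A(z)$.

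In the crossing case, the slack of the corresponding inequality for $X$ is
$$q(X)=\sum_{t\in X}d_H(\{t\})-p(X)-2y(E[X]).$$
Overlapping subsets $X,Y$ of $T-t_0$ cross, so
$$q(X)+q(Y)\ge q(X\cap Y)+q(X\cup Y)+2y(F), \tag{4}$$
where $F$ is the set of edges between $X-Y$ and $Y-X$. If $q(X)=q(Y)=0$, then all three terms on the right vanish. In particular $F\cap A(z)=\emptyset$, so $a_X+a_Y=a_{X\cap Y}+a_{X\cup Y}$.

In the general case the slack is $q(X)=y(\delta(X))-p(X)$. If $p$ satisfies $(\cap\cup)$ for $X,Y$, then (4) holds. If it satisfies $(-)$, then the same inequality holds with $X-Y$ and $Y-X$ on the right, and with $F$ the set of edges between $X\cap Y$ and $T-(X\cup Y)$.

So Lemma 4 applies to the zero set of $q$, for each choice of $y$. We obtain two laminar families whose vectors $a_X$ span those of all tight inequalities. They have at most $4k$ members altogether. This has three consequences.

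- Lemma 9 applies to $Q$ with $r=4k$.
- Every vertex $z$ of $Q$ has $|A(z)|\le4k$.
- In the crossing case, every vertex is half-integral. Indeed, when $X$ runs through a laminar family, the edge sets $E[X]\cap A(z)$ are laminar too. By Theorem 5, the coordinates in $A(z)$ are the unique solution of a totally unimodular system with half-integral right-hand side.

**Step 2: many sign patterns.** Below, $o(N)$ denotes a quantity whose ratio to $N$ tends to zero as $C\to\infty$, uniformly in all other data.

For a vertex $z$, define its **pattern** $\sigma(z)\in\{-1,1\}^E$ by replacing the coordinates in $A(z)$ by 1. For $\sigma\in\{-1,1\}^E$, the function $\|\sigma-z\|_1=N-\sigma\cdot z$ is affine on $Q$, so it is minimized at a vertex. By Lemma 9 and Markov's inequality, at least half of all sign vectors are within $\ell_1$-distance $4(4k/N)^{1/3}N=o(N)$ of a vertex. Since $|A(z)|\le4k$, they are within Hamming distance $o(N)$ of a pattern.

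A Hamming ball of radius $o(N)$ has $2^{o(N)}$ elements. Hence there are at least $2^{N-o(N)}$ distinct patterns. We keep one vertex for each of them.

**Step 3: the crossing case.** Put two kept vertices into the same class if they have the same set $A(z)$, the same values on this set, and the same degree vector $(z(\delta(\{t\})))_{t\in T}$. The values on $A(z)$ lie in $\{0,\pm\frac12\}$. The degree vector is half-integral and has $\ell_1$-norm at most $2N$. So the number of classes is at most
$$\sum_{i\le4k}\binom Ni3^i\cdot 2^k\binom{4N+k}{k}=2^{O(k\log(N/k))}=2^{o(N)}.$$

For $z,z'$ in one class, put
$$w=\frac{\sigma(z)-\sigma(z')}2=\frac{z-z'}2\in Q.$$
The degree vector of $w$ is zero, so $w(\delta(X))=-2w(E[X])$ for every $X$. This gives (3) for $X\subseteq T-t_0$, and by symmetry for all $X$.

**Step 4: the general case.** Divide $(-1,1)$ into $8k$ intervals of length $1/(4k)$. Put two kept vertices into the same class if they have the same set $A(z)$ and, for each edge of this set, their values lie in the same interval. There are at most $((N+1)8k)^{4k}$ classes. This is $2^{o(N)}$, because $N\ge Ck\log_2k$.

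For $z,z'$ in one class, the vector $w=(\sigma(z)-\sigma(z'))/2$ is within $\ell_1$-distance $1/2$ of $(z-z')/2\in Q$. Thus $|w(\delta(X))|\le s(X)+1/2$, and (3) follows by integrality.

In either case, the patterns of a largest class form the required set $\Sigma$ when $C$ is large enough. $\square$

Because $\Sigma$ is so large, we can require groups of edges to change together in a prescribed way. This is what allows us to handle hubs.

**Corollary 11.** *There is an absolute constant $C_0$ with the following property. Let $B_1,\dots,B_m$ be disjoint nonempty sets of at most six edges of $H$, and let $g_i\in\{-1,1\}^{B_i}$. If $m\ge C_0\varphi(k)$, then there is a nonzero $\eta\in\{0,\pm1\}^m$ such that $\sum_i\eta_ig_i$ is admissible.*

*Proof.* Apply Theorem 10 with $\varepsilon=1/300$ and $E=\bigcup_iB_i$. Here $m\le N\le6m$. Call two sign vectors equivalent if, on each $B_i$, either they agree or their restrictions are $g_i$ and $-g_i$. The number of equivalence classes is
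$$\prod_i(2^{|B_i|}-1)\le2^N(63/64)^{N/6}<2^{(1-1/300)N}.$$
So $\Sigma$ contains two distinct equivalent vectors. Half their difference has the required form. $\square$

The next consequence allows capacities.

**Corollary 12.** *Let $p$ be a symmetric skew-supermodular function on the $k$ nodes of a graph whose edges have capacities in $\mathbb Z_+\cup\{\infty\}$. Consider the nonnegative integer edge vectors that cover $p$ and respect the capacities. Every vertex of their convex hull has fewer than $C_0\varphi(k)$ coordinates strictly between zero and the capacity.*

*Proof.* Otherwise, apply Corollary 11 to the multigraph given by the vertex $x$, with one copy of each such edge as a set $B_i$. We obtain $w\ne0$ such that $x+w$ and $x-w$ are both feasible, a contradiction. $\square$

## 5 Solution of the network design problem

### 5.1 The number of hubs and links

**Lemma 13.** *An optimal tree system with the fewest hubs has fewer than $20C_0\varphi(k)$ hubs.*

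*Proof.* Suppose not. Let $G$ be the network obtained by taking disjoint copies of the trees, with their multiplicities, and identifying equal terminals. Apply Lemma 8 to each copy. We obtain a tour of every tree, and a set $S$ of at least $C_0\varphi(k)$ hubs such that no strand contains two of them.

For $u\in S$, fix a leaf $a$ adjacent to $u$. The three strands through $u$ can be written as
$$ua+P_1,\qquad ua+Q_1,\qquad P_2+Q_2,$$
where $P_1,P_2$ lead from $u$ to leaves in one of the other two branches at $u$, and $Q_1,Q_2$ lead to leaves in the remaining branch. Replace these three strands by
$$ua+P_2,\qquad ua+Q_2,\qquad P_1+Q_1 .$$
Doing this at every $u\in S$ gives a second tour of every tree.

Let $H$ be the sum of the end graphs of both tours of all the trees. By Claim 7, if a tree has leaves in both $X$ and $T-X$, it contributes at least 4 to $d_H(X)$. Hence $H$ covers $4R$. Each edge of $G$ lies in exactly four strands.

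For $u\in S$, let $B_u$ consist of the six edges of $H$ that correspond to the strands displayed above. These sets are disjoint. Let $g_u$ be $+1$ on the four strands containing $ua$, and $-1$ on the other two. By Corollary 11 there is a nonzero $\eta\in\{0,\pm1\}^S$ such that, with $w=\sum_u\eta_ug_u$, both $H+w$ and $H-w$ cover $4R$.

Define a network $G_\eta$ by changing $G$ at each $u\in S$ with $\eta_u\ne0$, as follows.

- If $\eta_u=-1$, delete the edge $ua$.
- If $\eta_u=1$, replace $u$ by two nodes with the same location. Join one of them to $a$ and to the branch of $P_1,P_2$. Join the other to $a$ and to the branch of $Q_1,Q_2$.

Route each edge of $H+w$ along its strand in $G_\eta$. For every value of $\eta_u$, each of the paths $P_1,P_2,Q_1,Q_2$ is used twice in total, just as before. If $\eta_u=-1$, no remaining strand uses $ua$. If $\eta_u=1$, each of the two new edges at $a$ is used four times. So every edge of $G_\eta$ is used at most four times. For every node set $Z$ we therefore have
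$$4d_{G_\eta}(Z)\ge d_{H+w}(Z\cap T)\ge4R(Z\cap T).$$
Thus $G_\eta$ is feasible, and so is $G_{-\eta}$ by the same argument.

The average of their costs is the cost of $G$, so both are optimal. All non-terminal nodes of $G_\eta$ have degree at most 3, and fewer of them have degree 3 than in $G$. Lemma 6 now gives an optimal tree system with fewer hubs, a contradiction. $\square$

*Proof of Theorem 2.* Take an optimal tree system with the fewest hubs, and let $\mathcal H$ be the hypergraph of the leaf sets of its trees other than links. Keep these trees fixed. Among the link multiplicity vectors that complete them to an optimal tree system, choose the lexicographically smallest vector $x$.

The graph given by $x$ covers $R-d_{\mathcal H}$. This function is symmetric and skew-supermodular, and it is crossing supermodular if $R$ is. Suppose that $x$ has at least $C_0\varphi(k)$ nonzero coordinates. Corollary 11, with one link from each pair as a set $B_i$, gives a nonzero integer vector $w$ such that $x+w$ and $x-w$ are nonnegative and cover $R-d_{\mathcal H}$. Both give optimal tree systems, and one of them is lexicographically smaller than $x$. This contradiction, together with Lemma 13, proves the theorem. $\square$

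### 5.2 The algorithm

A terminal tree with $j\ge3$ leaves has $j-2\ge j/3$ hubs. So the distinct leaf sets of the tree system just constructed have total size at most $b=\lceil62C_0\varphi(k)\rceil$.

**Algorithm for Problem 1**

**Step 1.** For every $U\subseteq T$ with $|U|\ge2$, compute a minimum cost Steiner tree for $U$. Let $\gamma(U)$ be its cost.

**Step 2.** For every family $\mathcal E$ of such sets with $\sum_{U\in\mathcal E}|U|\le b$, solve the integer program
$$\min\Big\{\sum_{U\in\mathcal E}\gamma(U)x_U:\ x\in\mathbb Z_+^{\mathcal E},\ \sum_{U\text{ enters }X}x_U\ge R(X)\ \text{ for all }X\subseteq T\Big\}.$$

**Step 3.** Take the best solution found. Output the sum, over $U\in\mathcal E$, of $x_U$ copies of the Steiner tree for $U$.

*Proof of Theorem 3.* Every feasible solution of one of the integer programs gives a feasible solution of Problem 1 with the same cost. A terminal tree with leaf set $U$ costs at least $\gamma(U)$. By Theorem 2, one of the programs therefore has value at most the optimum of Problem 1, so the output is optimal.

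Step 1 takes time $2^{O(k)}L^{O(1)}$ by the algorithm of Dreyfus and Wagner [9]. A family in Step 2 can be written as a word of length at most $2b$ over the terminals and a separator, so there are $k^{O(b)}$ families. Each program has at most $b$ variables and $2^k$ covering constraints. Kannan's algorithm [15] solves an integer program with $b$ variables in time $b^{O(b)}$ times a polynomial in its encoding length. The total time is $2^{O(\varphi(k)\log k)}L^{O(1)}$. $\square$

## 6 Concluding remarks

We do not know whether the logarithm in the second part of Theorem 2 is needed. It enters only in Step 4 of the proof of Theorem 10, where $4k$ fractional coordinates are recorded with precision $1/(4k)$. Our constants are large, and we have not tried to optimize them.

The crossing case contains the Hamiltonian cycle problem: take $T=V$, $\lambda=2$, and costs 1 and 2 on the edges and non-edges of a graph. Under the Exponential Time Hypothesis, the dependence on $k$ in Theorem 3 therefore cannot be $2^{o(k)}$. We do not know whether $2^{O(k)}$ is attainable for unbounded requirements.

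Theorems 2 and 3 need an unlimited supply of parallel edges, since the proof of Lemma 13 doubles edges. With capacities we obtain only Corollary 12, whose bound depends on the number of all nodes. In particular, the capacitated terminal backup problem [6, Problem 32] is not settled here.
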